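# A Simpler Scaling Algorithm for Minimum Cost Submodular Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer, Iwata, and McCormick proved that a minimum cost submodular flow on $n$ nodes can be found in $\mathrm{O}(n^4h\min\{\log U,n^2\log n\})$ time, given an oracle that returns an exchange capacity in time $h$. The $\log U$ bound applies when the capacities and the submodular function are integral, with size measured by $U$. The other bound applies to real data. We give a short, self-contained proof of this theorem by means of a different algorithm. It keeps complementary slackness exact and pushes flow, one arc at a time, from larger to smaller excesses. The sum of the pairwise differences of the excesses bounds the work. Collecting the excesses along spanning trees after each phase makes the algorithm strongly polynomial. The proof needs no relaxation of the submodular function, no maximum mean cuts, and no maximum submodular flow subroutine.

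## 1 Introduction

Edmonds and Giles [6] generalized minimum cost flow by placing submodular constraints on the boundary of the flow. Their model, submodular flow, also covers weighted polymatroid intersection and directed cut covering. We state running times in terms of the number $n$ of nodes, the time $h\ge1$ taken by one call to an exchange capacity oracle, and a bound $U$ on the capacity data when those data are integral (see Section 3). Costs are arbitrary real numbers.

Cunningham and Frank [4] solved the problem in polynomial time by scaling costs, and strongly polynomial algorithms followed in [10, 15]. Capacity scaling in the manner of Edmonds and Karp [7] came later [17, 18]. It led to the $\mathrm{O}(n^4h\min\{\log U,n^2\log n\})$ bound of Fleischer, Iwata, and McCormick [9], whose method has been extended to evaluation oracles [8] and to M-convex submodular flow [19]. Cutting plane methods give other weakly polynomial bounds, using much heavier tools [21]. We know of no earlier proof of the theorem of [9] that is simpler than the original.

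That proof has two parts. The first relaxes the submodular function by adding a complete network that carries a second flow. It also relaxes complementary slackness, and it finds augmenting paths by a search that trades the second flow against exchanges. The second part resets the scaling parameter from approximate maximum mean cuts, which are computed by the maximum submodular flow algorithm of Fujishige and Zhang [16]. Its analysis rests on proximity to an optimal flow, proved through a version of the successive shortest path algorithm that is finite on real data.

In this paper we obtain the same bound without these devices. We keep a flow, a base, and prices that satisfy complementary slackness exactly, and we level the excess vector $e$, the difference between the base and the boundary of the flow. A downhill push of $\alpha$ units lowers $\sum_{\{v,w\}}|e(v)-e(w)|$ by at least $2\alpha$, so such pushes total at most $n\|e\|_1/2$. On the other hand, one Dijkstra-like sweep pushes $\Omega(\|e\|_1/n)$ units. Hence $\mathrm{O}(n^2)$ sweeps halve $\|e\|_1$.

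For the strongly polynomial bound, we end each phase by moving the excesses to the roots of a forest whose arcs are residual in both directions. Some saturated arc must then acquire, within $\mathrm{O}(\log n)$ phases, more residual capacity than all later phases can use up. This argument compares two iterates of the algorithm and never refers to an optimal solution.

Several ingredients are borrowed. The initialization and the final unit augmentations on integral data are classical [12, 14], and we use them as [9] does. Growing a set, saturating the arcs that leave it, and changing prices is the pattern of the relaxation method of Bertsekas and Tseng [3]. Pushing from large to small excess appears in Ahuja and Orlin [1] and in Awerbuch and Leighton [2]. Iwata and Orlin [20] used a convex potential to dispense with the relaxation network in submodular function minimization. Fixing one arc every $\mathrm{O}(\log n)$ phases follows Tardos [23], Orlin [22], and [9], and our forest step is akin to Orlin's contraction. Our contribution is the sweep with its potential argument, and the observation that the forest step can replace maximum mean cuts.

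## 2 Preliminaries on Base Polyhedra

The facts in this section are standard [5, 14]. We include their proofs.

Let $V$ be a set of $n\ge2$ elements. A *lattice* is a family of subsets of $V$ that contains $\emptyset$ and $V$ and is closed under union and intersection. Let $f$ be a real function on a lattice $\mathcal D$ with $f(\emptyset)=f(V)=0$ that is *submodular*:
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y).$$
Put $f(X)=+\infty$ for $X\notin\mathcal D$. A *base* is a vector $y\in\mathbf R^V$ such that $y(V)=0$ and every set $X$ has nonnegative *slack* $f(X)-y(X)$. A set of slack zero is *tight*. For a base $y$ and distinct $v,w\in V$, the oracle returns the *exchange capacity*
$$\sigma(y,v,w)=\min\{f(X)-y(X)\mid v\in X,\ w\notin X\}.$$

**Lemma 2.1** *For a base $y$, the tight sets form a lattice, and every $X\subseteq V$ satisfies*
$$f(X)-y(X)\le\sum_{v\in X,\ w\notin X}\sigma(y,v,w).$$
*In particular, $X$ is tight if and only if all terms of this sum are zero.*

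*Proof.* Slack is nonnegative and submodular. So the slack of a union or an intersection is at most the sum of the slacks of its constituents, which gives the first claim. For the second we may assume $\emptyset\ne X\ne V$. Let $X_{wv}$ attain $\sigma(y,v,w)$, and write $X=\bigcup_{v\in X}\bigcap_{w\notin X}X_{wv}$. ■

**Lemma 2.2** *Let $\emptyset=X_0\subset\dots\subset X_k=V$ be a maximal chain in a lattice $\mathcal L$, and call the sets $K_i=X_i-X_{i-1}$ its blocks.*

(a) *Every member of $\mathcal L$ is a union of blocks.*

(b) *If $\mathcal L=\mathcal D$, then every $y$ with $y(X_i)=f(X_i)$ for all $i$ is a base.*

*Proof.* If $X\in\mathcal L$ split $K_i$, then $X_{i-1}\cup(X\cap X_i)$ would refine the chain. This proves (a). For $X\in\mathcal D$, part (a) and submodularity give $y(X\cap K_i)\le f(X\cap X_i)-f(X\cap X_{i-1})$. Summing over $i$ proves (b). ■

## 3 The Submodular Flow Problem

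Let $G=(V,A)$ be a directed graph without loops or parallel edges. It has costs $c\in\mathbf R^A$ and bounds $l\le u$, where $l$ may take the value $-\infty$ and $u$ the value $+\infty$. A *flow* is a vector $\varphi\in\mathbf R^A$ with $l\le\varphi\le u$. Its *boundary* $\partial\varphi(v)$ is the outflow minus the inflow at $v$. A flow is a *submodular flow* if $\partial\varphi$ is a base, and we seek one that minimizes $c^\top\varphi$.

In the *integral case*, all finite values of $l$, $u$, and $f$ are integers. Then $U\ge2$ denotes an upper bound on the finite values of $|l|$ and $|u|$, and on the increments $f(X_i)-f(X_{i-1})$ along maximal chains of $\mathcal D$. By submodularity, the increment of a block is largest when $X_i$ is the smallest member of $\mathcal D$ containing that block. So this is the parameter used in [9].

We work with a flow $\varphi$ and a base $y$, whose *excess* is $e=y-\partial\varphi$. Note that $e(V)=0$. The word *arc* always refers to the following auxiliary graph.

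- Each edge $g=(w,v)\in A$ gives two *flow arcs*. The arc $(w,v)$ has cost $c(g)$ and residual capacity $u(g)-\varphi(g)$. The arc $(v,w)$ has cost $-c(g)$ and residual capacity $\varphi(g)-l(g)$.
- Each ordered pair of distinct nodes gives an *exchange arc* $(w,v)$ with cost $0$ and residual capacity $\sigma(y,v,w)$.

There are at most three arcs for each ordered pair of nodes, and each arc $a$ has a reverse $\bar a$ of the same kind and opposite cost. Write $c(a)$ for the cost and $r(a)$ for the residual capacity of $a$. Call $a$ *open* if $r(a)>0$ and *closed* otherwise. By Lemma 2.1, a set is tight exactly when no open exchange arc enters it.

Let $a=(w,v)$ and $0\le\alpha\le r(a)$. To *push* $\alpha$ on a flow arc $a$, we change $\varphi$ by $\alpha$ in the direction of $a$. To push on an exchange arc $a$, we subtract $\alpha$ from $y(w)$ and add it to $y(v)$. Either way, $\varphi$ remains a flow, $y$ remains a base, and $\alpha$ units of excess move from $w$ to $v$. The push lowers $r(a)$ by $\alpha$ and lowers no residual capacity by more than $\alpha$.

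For prices $p\in\mathbf R^V$, the *reduced cost* of $a=(w,v)$ is $c_p(a)=c(a)+p(w)-p(v)$, and likewise for edges. We call $(\varphi,y,p)$ a *state* if
$$c_p(a)\ge0\quad\text{for every open arc }a. \tag{1}$$
On exchange arcs, (1) says exactly that all *level sets* $\{v\mid p(v)\ge\theta\}$ are tight. A state is *integral* if $\varphi$ and $y$ are.

**Lemma 3.1** *Let $(\varphi,y,p)$ be a state.*

(a) *A push on an arc of reduced cost zero yields a state.*

(b) *If $e=0$, then $\varphi$ is a minimum cost submodular flow.*

(c) *If $e(R)>0$ and no open arc leaves $R\subseteq V$, then there is no submodular flow.*

*Proof.* (a) A push on a flow arc can open only its reverse, whose reduced cost is also zero. An exchange between nodes of equal price leaves the slack of each level set unchanged.

(b) We have $c^\top\varphi'=c_p^\top\varphi'-p^\top\partial\varphi'$ for every flow $\varphi'$. By (1), $\varphi$ minimizes $c_p^\top\varphi'$ over all flows. The vector $p$ is a constant plus a nonnegative combination of the characteristic vectors of its level sets, and these sets are tight. So $y=\partial\varphi$ maximizes $p^\top y'$ over all bases $y'$.

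(c) Every flow $\varphi'$ has $\partial\varphi'(R)\le\partial\varphi(R)$. Since $V-R$ is tight, every base $y'$ has $y'(R)\ge y(R)$. Thus $y'(R)-\partial\varphi'(R)\ge e(R)>0$. ■

## 4 Initialization and Unit Augmentation

This section recalls two pieces of the successive shortest path algorithm [12, 14]. The second is used only at the very end of the integral case.

Whether an arc has infinite residual capacity does not depend on $\varphi$ or $y$. Call such an arc *infinite*. We follow the input conventions of [9]. The lattice $\mathcal D$ is given by the list of infinite exchange arcs, its members being the sets that none of these arcs enters. The first base comes from one run of the greedy algorithm, and we do not charge for the at most $n$ values of $f$ that it reads. All later access to $f$ is through the oracle.

**Lemma 4.1** *In $\mathrm{O}(n^3)$ time we can find a state or show that there is no optimal solution. In the integral case the state is integral and $\|e\|_1\le2n^2U$.*

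*Proof.* Run the Bellman–Ford algorithm on the infinite arcs. If they contain a negative cycle, then pushing around it improves every submodular flow, so none is optimal. Otherwise we get $p$ with $c_p\ge0$ on all infinite arcs.

For an edge $g$, set $\varphi(g)=l(g)$ if $c_p(g)>0$ and $\varphi(g)=u(g)$ if $c_p(g)<0$. These bounds are finite by the choice of $p$. If $c_p(g)=0$, take the feasible value nearest to zero.

The level sets of $p$ lie in $\mathcal D$. Extend them to a maximal chain $X_0\subset\dots\subset X_k$ of $\mathcal D$, by sorting the strong components of the infinite exchange arcs topologically within each price. Let $y$ equal $f(X_i)-f(X_{i-1})$ on one node of the $i$th block and zero on its other nodes. By Lemma 2.2, $y$ is a base. The level sets are tight, so (1) holds.

In the integral case, $\|\partial\varphi\|_1\le2n(n-1)U$. Also $y\le U$ and $y(V)=0$, so $\|y\|_1\le2nU$. ■

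**Lemma 4.2** *In the integral case, suppose we have an integral state with $e\ne0$. In $\mathrm{O}(n^2h)$ time we can prove infeasibility or find an integral state in which $\|e\|_1$ is smaller by $2$.*

*Proof.* Choose $s$ with $e(s)>0$. Use Dijkstra's algorithm to compute the distances $d$ from $s$ along open arcs with lengths $c_p$. If no node of negative excess is reachable, Lemma 3.1(c) applies to the reachable set. Otherwise let $t$ be such a node, and add $\min\{d(v),d(t)\}$ to each $p(v)$. This preserves (1) and produces an $s$–$t$ path of open arcs of reduced cost zero.

Take such a path with the fewest arcs. By Lemma 3.1(a), it suffices to show that we can push one unit on each of its arcs. For flow arcs this follows from integrality.

Number the exchange arcs of the path $(w_1,v_1),\dots,(w_k,v_k)$ by increasing price of their ends, breaking ties in path order. For $i<j$ the exchange arc $(w_i,v_j)$ is closed, since otherwise it would violate (1) or be a shortcut. Let $Z_i$ be the largest tight set avoiding $w_i$. Then $v_i\notin Z_i$. For $j>i$, the set $Z_i$ contains $v_j$, and it also contains $w_j$ because $(w_j,v_j)$ is open.

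Now push in the order $k,\dots,1$. The pushes with $j>i$ do not change the slack of any superset of $Z_i$. So $Z_i$ remains the largest tight set avoiding $w_i$, and $(w_i,v_i)$ is still open when its turn comes. Its residual capacity is then at least $1$. ■

## 5 An Excess Scaling Algorithm

### 5.1 Algorithm Overview

The algorithm appears in Figure 1. An iteration of its outer loop that calls SWEEP is a *phase*. A phase that starts with $\|e\|_1=N$ ends with $\|e\|_1\le N/2$, unless it detects infeasibility. Its step size $\delta$, whether rounded or not, satisfies
$$16n^2\delta\le N\le32n^2\delta. \tag{2}$$
The call to GATHER is needed only for the strongly polynomial bound, and we omit it until Section 6.

```
SCALE(G, f)

  find a state by Lemma 4.1
  while e ≠ 0
      N := ‖e‖₁ ;  δ := N / (16n²)
      in the integral case:
          δ := ⌊δ⌋
          if δ = 0, apply Lemma 4.2 until e = 0, and return φ
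      while ‖e‖₁ > N/2
          SWEEP(δ)
      GATHER                                   [ Section 6 ]
  return φ
```
*Figure 1: The scaling algorithm.*

SWEEP, shown in Figure 2, grows a set $R$ of nodes of large excess. It marks the arcs that it closes or finds closed. A *candidate* is an unmarked arc, open or not, that leaves $R$ and has nonnegative reduced cost. The *best* candidate is one of least reduced cost, with ties broken in favor of the tail that joined $R$ first.

```
SWEEP(δ)

  R := {s}, where s has maximum excess;  all arcs are unmarked
  while every node of R has positive excess
      if there is no candidate, halt: the instance is infeasible
      a = (w,v) := the best candidate
      raise every price outside R by c_p(a)    [ now c_p(a) = 0 ]
      if e(w) − e(v) < 3δ
          add v to R
      else
          push min{δ, r(a)} on a
          if a is now closed, mark it
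```
*Figure 2: Subroutine to push excess downhill.*

### 5.2 Preserving Complementary Slackness

The one point that needs care is that an exchange can open other exchange arcs. The usual description of such arcs (see [14]) combines with the tie-breaking rule to protect the marked ones.

**Lemma 5.1** *Throughout* SWEEP*, condition* (1) *holds and every marked arc leaving $R$ is closed. A report of infeasibility is correct.*

*Proof.* While the two invariants hold, every open arc leaving $R$ is a candidate. Hence the price raise preserves (1), and Lemma 3.1(c) justifies a report of infeasibility. The push preserves (1) by Lemma 3.1(a).

Suppose that the push on $a=(w,v)$ opens a marked arc $b=(w',v')$ leaving $R$. A push on a flow arc can open only its reverse, which enters $R$. So $a$ and $b$ are exchange arcs, as are all arcs named below.

Every tight set that contains $v'$ and avoids $w'$ ceases to be tight, so it contains $w$ and avoids $v$. Apply this to the smallest tight set containing $v'$ and to the largest tight set avoiding $w'$. It follows that $w\ne w'$, and that $(w,v')$ and $(w',v)$ were open before the push. Both were therefore candidates, and
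$$p(w')\ge p(v)=p(w)\ge p(v')\ge p(w').$$
The last inequality holds because $c_p(b)$ was zero when $b$ was marked and cannot have increased since. Thus the four prices are equal.

Since $a$ was chosen over $(w',v)$, the node $w$ joined $R$ before $w'$. Prices in $R$ do not change. So when $b$ was marked, $(w,v')$ was a candidate with the same reduced cost as $b$ and an earlier tail. This contradicts the choice of $b$. ■

### 5.3 The Length of a Phase

We measure progress by
$$\Gamma=\sum_{\{x,x'\}\subseteq V}|e(x)-e(x')|.$$
At the start of a phase, $\Gamma\le nN\le32n^3\delta$.

Think of a push on $(w,v)$ in SWEEP as performed continuously at unit speed. Throughout the push, $e(w)-e(v)\ge\delta$, so the term of $\{w,v\}$ falls at rate $2$. For any other node $x$, the sum $|e(w)-e(x)|+|e(v)-e(x)|$ falls at rate $2$ while $e(x)$ lies between $e(v)$ and $e(w)$, and is constant otherwise. Hence, apart from finitely many instants,
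$$\Gamma\text{ falls at rate }2+2k,\qquad k=|\{x\mid e(v)<e(x)<e(w)\}|. \tag{3}$$

**Lemma 5.2** *The sweeps of a phase push a total of at most $nN/2$ units. There are $\mathrm{O}(n^2)$ of these sweeps, with $\mathrm{O}(n^4)$ iterations in all.*

*Proof.* By (3), the total pushed is at most $nN/2\le16n^3\delta$.

A sweep starts with $\|e\|_1>N/2$ and $e(V)=0$, so its first node has excess $\Delta>N/(4n)\ge4n\delta$. Let $T$ be the amount that this sweep has pushed so far. Then
$$\min_{x\in R}e(x)\ge\Delta-T-3\delta(|R|-1),$$
because a push of $\alpha$ lowers the minimum by at most $\alpha$, and a new node lowers it by at most $3\delta$. When the sweep is completed the minimum is nonpositive, so $T\ge n\delta$. Therefore at most $16n^2$ sweeps are completed.

Every iteration that does not halt adds a node, marks an arc, or pushes exactly $\delta$. The first two events occur $\mathrm{O}(n^2)$ times per sweep, and the third at most $16n^3$ times per phase. ■

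### 5.4 Implementation

An iteration of SWEEP makes at most one oracle call. New candidates appear only when their tail joins $R$, and price raises do not change the order of the candidates. A table holding the best candidate into each node outside $R$ therefore lets us do the rest of an iteration in $\mathrm{O}(n)$ time.

If $h\ge n$, as it is for any oracle that reads its whole input, this already gives $\mathrm{O}(n^4h)$ time per phase. The next lemma is needed only for faster oracles.

**Lemma 5.3** *For every $h\ge1$, the sweeps of a phase can be performed in $\mathrm{O}(n^4h)$ time.*

*Proof.* Call a candidate *late* if its reduced cost is positive when it appears. The other candidates have reduced cost zero and appear in their order of preference. Keep them in a queue, discarding obsolete entries as they reach the front. Keep only late candidates in the table, and remember its best entry.

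An iteration now takes $\mathrm{O}(h)$ time, plus $\mathrm{O}(n)$ if it adds a node, marks a late candidate, or makes a nonzero raise. Between two nonzero raises in a sweep, a node is added or the late candidate that caused the first raise is marked. A phase adds $\mathrm{O}(n^3)$ nodes. So it suffices to show that it marks $\mathrm{O}(n^3)$ late candidates.

Consider two successive times at which $a=(w,v)$ is marked as a late candidate. At the first, $c_p(a)=0$ and $e(w)-e(v)\ge\delta$. Before the second, a raise in a later sweep takes $c_p(\bar a)$ from a nonnegative to a negative value. At that raise $\bar a$ leaves $R$ but cannot be a candidate, so it was marked in that sweep. When it was marked, $e(w)-e(v)<0$. Thus $e(w)-e(v)$ crosses the interval $(0,\delta)$ downward between the two markings of $a$.

We now count these crossings. During a push on any arc $(w,v)$, a difference $e(x)-e(x')$ lying in $(0,\delta)$ can fall only if $x=w$ or $x'=v$. Since $e(w)-e(v)\ge\delta$, the other node of the pair is then one of the $k$ nodes in (3). So at most $2k$ such differences are falling, each at rate $1$. By (3), their total fall within $(0,\delta)$ is at most the total fall of $\Gamma$, which is at most $32n^3\delta$. Hence there are at most $32n^3$ crossings, and at most $3n^2+96n^3$ markings of late candidates. ■

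**Theorem 5.4** *In the integral case,* SCALE *without* GATHER *finds an integral minimum cost submodular flow, or shows that there is no optimal solution, in $\mathrm{O}(n^4h\log U)$ time.*

*Proof.* Since $\delta$ is an integer, the state stays integral. Initially $\|e\|_1\le2n^2U$, so after at most $\log_2U$ phases we have $\|e\|_1<16n^2$. Each phase takes $\mathrm{O}(n^4h)$ time. Fewer than $8n^2$ applications of Lemma 4.2 then finish in $\mathrm{O}(n^4h)$ time. A returned flow is optimal by Lemma 3.1(b). ■

## 6 A Strongly Polynomial Algorithm

We now include the call to GATHER. The data may be arbitrary real numbers, since Lemmas 5.1–5.3 did not use integrality.

### 6.1 Gathering the Excess

An arc is *free* if it and its reverse are both open. By (1), free arcs have reduced cost zero. A *component* is a connected component of the graph of free arcs on $V$. A state is *gathered* if each component has at most one node of nonzero excess. Figure 3 shows how to reach such a state.

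```
GATHER

  (G1) choose a rooted spanning tree of free arcs in each component
  (G2) for each non-root node w, children before parents
           a := the tree arc from w to its parent if e(w) > 0,
                and its reverse otherwise
           push min{|e(w)|, r(a)} on a
           if a is now closed, go back to (G1)
```
*Figure 3: Subroutine to move the excess to the roots.*

**Lemma 6.1** GATHER *produces a gathered state in $\mathrm{O}(n^4h)$ time and does not increase $\|e\|_1$. If it starts with excess $e$, it pushes at most $n^3\|e\|_1$ units.*

*Proof.* Lemma 3.1(a) shows that we keep a state. A push of $\alpha$ lowers $|e(w)|$ by $\alpha$. So it does not increase $\|e\|_1$, and $\alpha\le\|e\|_1/2$.

A push on a free arc opens no arc. For a flow arc, the reverse is already open. For an exchange arc, no tight set separates its ends, so all tight sets stay tight. Moreover, a push of less than $r(a)$ closes no arc. For an exchange arc this holds because each set whose slack falls had slack at least $r(a)$.

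Thus the free arcs stay the same until we go back to (G1), and each return eliminates at least one opposite pair of them. There are at most $3n(n-1)/2$ pairs, so there are at most $2n^2$ passes. Each takes $\mathrm{O}(n^2h)$ time and makes fewer than $n$ pushes. After the last pass, only roots have nonzero excess. ■

### 6.2 Counting the Phases

The excess of a gathered state cannot shrink much unless some closed arc gains substantial residual capacity. The estimate for tight sets in the following proof is also the one behind [9, Lemma 6.3].

**Lemma 6.2** *Let $(\varphi,y,p)$ be a gathered state with excess $e$, let $(\varphi',y',p')$ be a state with excess $e'$, and let $\gamma\ge0$. If every arc that is closed in the first state has residual capacity at most $\gamma$ in the second, then*
$$\|e\|_1\le\|e'\|_1+2n^3\gamma.$$

*Proof.* Summing over the components $S$ of the first state gives
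$$\|e\|_1=\sum_S|e(S)|\le\|e'\|_1+\sum_S|\partial\varphi(S)-\partial\varphi'(S)|+\sum_S|y(S)-y'(S)|.$$
An edge $g$ between different components has a closed flow arc, so $|\varphi(g)-\varphi'(g)|\le\gamma$. The first sum on the right is therefore at most $2n^2\gamma\le n^3\gamma$.

If $X$ is tight for $y$, then all exchange arcs entering $X$ are closed in the first state. Lemma 2.1, applied to $y'$, gives
$$0\le f(X)-y'(X)=y(X)-y'(X)\le n^2\gamma.$$
So each block $K$ of a maximal chain of $y$-tight sets has $|y(K)-y'(K)|\le n^2\gamma$. By Lemma 2.2(a), no tight set splits $K$. Hence the exchange arcs within $K$ are free, and $K$ lies in one component. There are at most $n$ blocks, so the second sum is at most $n^3\gamma$. ■

**Theorem 6.3** *Given an exchange capacity oracle,* SCALE *finds a minimum cost submodular flow, or shows that there is no optimal solution, in $\mathrm{O}(n^6h\log n)$ time. In the integral case it takes $\mathrm{O}(n^4h\min\{\log U,n^2\log n\})$ time, and the flow it returns is integral.*

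*Proof.* Let $N_i$ be the value of $\|e\|_1$ at the start of phase $i$. By Lemmas 5.2, 5.3, and 6.1, this phase takes $\mathrm{O}(n^4h)$ time, pushes at most $nN_i/2+n^3N_i/2\le n^3N_i$ units, and yields $N_{i+1}\le N_i/2$. So all phases from the $j$th onward together push at most $2n^3N_j$ units.

Put $L=\lceil\log_2(5n^6)\rceil$. Let $i\ge2$, and suppose that phase $j=i+L$ is reached. Phase $i$ starts from a gathered state, and
$$N_i\ge5n^6N_j>N_j+2n^3\cdot2n^3N_j.$$
By Lemma 6.2, some arc that is closed at the start of phase $i$ has residual capacity greater than $2n^3N_j$ at the start of phase $j$. That arc is open in every phase from the $j$th onward. The arcs obtained for $i=2,\,2+L,\,2+2L,\dots$ are therefore distinct. There are fewer than $3n^2$ arcs, so there are $\mathrm{O}(n^2\log n)$ phases.

In the integral case, GATHER preserves integrality and does not increase $\|e\|_1$. So the proof of Theorem 5.4 still applies: there are at most $\log_2U$ phases, followed by $\mathrm{O}(n^4h)$ time for unit augmentations. In both cases, a returned flow is optimal by Lemma 3.1(b). ■

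On rational input all numbers keep polynomial length. Each phase multiplies a common denominator of $\varphi$, $y$, and the capacity data by at most $16n^2$, and the phases push at most $2n^3N_1$ units in total. Each of the polynomially many price updates introduces no new denominator and multiplies $\|c\|_\infty+\|p\|_\infty$ by $\mathrm{O}(n)$.

The extension to crossing submodular functions in [9] also carries over. There, closure of the domain and the submodular inequality are required only for pairs $X,Y$ with $X\cap Y\ne\emptyset$ and $X\cup Y\ne V$. Fujishige [13] proved that if such a function has a base, then its bases are those of a submodular function $\tilde f$ on a lattice, and $\tilde f$ is integral if $f$ is. As in [9], we take a first base from the bi-truncation algorithm [11]. We then apply Theorem 6.3 to $\tilde f$, with $U$ measured on $\tilde f$.

It remains to supply the input for Lemma 4.1. The oracle identifies the infinite exchange arcs, and $\mathrm{O}(n^2)$ further calls give the values $\tilde f(X_i)$, as follows. For $i=1,2,\dots$, pick $v\in X_i-X_{i-1}$ and close the exchange arcs $(w,v)$ with $w\notin X_i$ by successive pushes. These pushes keep $X_{i-1}$ tight, as well as every tight set containing $v$. Afterwards the smallest tight set containing $v$ lies in $X_i$. Its union with $X_{i-1}$ is tight and, by maximality of the chain, equals $X_i$. Hence $\tilde f(X_i)=y(X_i)$.
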